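\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\prob}{\mathrm{pr}}
\newcommand{\ent}{\mathrm{H}}
\newcommand{\smi}{\mathrm{I}}
\newcommand{\pe}{\mathrm{P_e}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Arbitrarily tight bounds on mutual information of mixture data in deterministic polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mutual information between mixture data and a class label is usually either estimated by random sampling or bounded through pair-wise divergences. Sampling can fail, and the known bounds can leave the whole range of values open. We show that, for Gaussian mixtures with a common covariance, the gap between the bounds can be closed deterministically in polynomial time. From the pair-wise divergences of $N$ components we compute a lower and an upper bound that differ by at most $(\ln N)^{-A}$, for any fixed $A$. The dimension, means, weights and class labels are arbitrary. The same accuracy holds for the entropy of the mixture, and the binary Bayes error can be computed to any fixed additive accuracy. The main tool is an integration rule of polynomial size for the log-sum-exp of a Gaussian vector. We also prove that the mutual information of a Poisson mixture lies between those of two Gaussian mixtures of this kind.
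\end{abstract}

\section{Introduction}
\subsection{Motivation}
The designer of a measurement system often knows the distribution of the data $\bm x$ in each class $C$, and wants to know how well any classifier could perform. The mutual information $\smi(\bm x;C)$ and the Bayes error $\pe$ answer this question. When each class consists of many possible scenes observed in noise, both are high-dimensional integrals of non-linear functions of a mixture density.

Monte Carlo (MC) sampling estimates these integrals to a small additive error in polynomial time, but only with high probability. Ding and Ashok \cite{ding} looked for deterministic bounds built from the divergences between pairs of components. Their bounds are accurate in two-dimensional simulations. In high dimensions they can be as far apart as the trivial bounds $0$ and $\ent(C)$ (Section~\ref{sec:example}).

The difficulty is cancellation. The mutual information is the difference of two terms, each of which can be of order $\ln N$ for a mixture of $N$ components. Even a one percent error in each term leaves the difference undetermined when $N$ is large. We ask whether tight bounds can nevertheless be computed efficiently, for every mixture and with no probability of failure.

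\subsection{Problem Statement and Contributions}
The data have density $\prob(\bm x)=\sum_{i=1}^N w_i\prob_i(\bm x)$, where $N\geq2$, $w_i>0$ and $\sum_iw_i=1$. Component $i$ carries a class label $C_i$, and $C$ is the label of the component that generated $\bm x$. Then
\begin{equation}
\smi(\bm x;C)=\ent(C)-\sum_{i=1}^N w_i\E_{\prob_i}\left[\ln\frac{\sum_jw_j\prob_j}{\sum_{j:C_j=C_i}w_j\prob_j}\right].
\label{eq:exact}
\end{equation}

Our main result concerns homoscedastic Gaussian mixtures. We give a deterministic algorithm that encloses \eqref{eq:exact} in an interval of length $\varepsilon$. Its running time is a polynomial in $N$, whose degree does not depend on $\varepsilon$, times a function of $\varepsilon$. It remains polynomial when $\varepsilon$ is any fixed negative power of $\ln N$. No separation or boundedness of the means is assumed. A similar statement for $\pe$ follows. For Poisson mixtures we obtain polynomial-time bounds whose loss, measured in exposure time, is at most the largest ratio of two intensities at one pixel.

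These are results on computational complexity. The degree of the polynomial is very large, and we do not propose the algorithm as a practical replacement for MC sampling.

\subsection{Related works}
Pair-wise bounds were given by Hershey and Olsen \cite{hershey} for the divergence between mixtures, by Kolchinsky and Tracey \cite{kolchinsky} for mixture entropy, and in \cite{ding} for $\smi(\bm x;C)$. Further entropy bounds and approximations appear in \cite{nielsen,melbourne,lee}. To our knowledge, none of them attains an arbitrarily small error in polynomial time for all high-dimensional Gaussian mixtures with a common covariance. For mixtures of discrete product distributions, the total variation distance has a randomized polynomial-time relative approximation \cite{bcfm}. The deterministic algorithm of Fu \cite{fu} for that problem takes time exponential in the number of components.

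The closest work is Meka's deterministic approximation scheme for the expected supremum of a Gaussian process \cite{meka}. It projects to dimension $O(\ln N)$ and then integrates, which gives a small \emph{relative} error. Because of the cancellation above, we need a small additive error. The same route then requires dimension of order $\varepsilon^{-2}\ln^3N$, and so quasi-polynomial time. The pseudorandom generators for Gaussian polytopes with $N$ facets in \cite{hkm,cds} also have quasi-polynomial size.

Several ideas in our proof come from derandomization. Kane \cite{kane} writes a Gaussian vector as a sum of independent pieces and replaces them one at a time. Kothari and Meka \cite{kothari} reduce dimension with projections that match moments. Our clipping step resembles the way Luby and Veli\v{c}kovi\'c \cite{luby} discard the terms of a DNF formula that are too long inside one block of variables; see also \cite{gmr}. Constructing a small inner object in exponential time and then composing it is a classical device \cite{nss}. The step that yields polynomial time here is a self-reduction. On a piece of variance proportional to $\ln\ln N$, the clipped problem involves only a small power of $\ln N$ components at a time. This is few enough for a nearly optimal sample space to be built exhaustively.

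Our Poisson bounds use the derivative formulas of Guo, Shamai and Verd\'u \cite{gsv05,gsv08}. The argument is a continuous version of the tensorization of the less-noisy order \cite{pw}.

\section{Main Results}
We first fix the pair-wise quantities, then state the results, and then prove them. An operation is an arithmetic step, a comparison, or an evaluation of $\exp$, $\ln$, the square root or the normal distribution function.

\subsection{Pair-wise distances}
Let $\prob_i$ be Gaussian with mean $\bm\mu_i$ and covariance $\Sigma$, and put
\begin{equation}
\lambda_{ij}=(\bm\mu_i-\bm\mu_j)^T\Sigma^{-1}(\bm\mu_i-\bm\mu_j).
\end{equation}
The Kullback--Leibler (KL) divergence between two components is $\lambda_{ij}/2$, and $\int\sqrt{\prob_i\prob_j}=e^{-\lambda_{ij}/8}$. When $\bm x$ is drawn from $\prob_i$,
\begin{equation}
\ln\frac{\prob_j(\bm x)}{\prob_i(\bm x)}=X_j-\frac{\lambda_{ij}}2,
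\label{eq:llr}
\end{equation}
where $X$ is a centered Gaussian vector with
\begin{equation}
\E[X_jX_k]=(\lambda_{ij}+\lambda_{ik}-\lambda_{jk})/2.
\label{eq:cov}
\end{equation}
For a non-zero vector $b$ with non-negative entries, write
\begin{equation}
F_b(x)=\ln\sum_jb_je^{x_j}.
\end{equation}

\subsection{Bounds on the mutual information}
\begin{theorem}[Gaussian mixtures]\label{thm:main}
For every integer $A\geq1$ there are a constant $K$ and a deterministic algorithm with the following property. Given the weights, the labels, the distances $\lambda_{ij}$ and $\varepsilon\in(0,1)$, it returns numbers such that
\begin{equation}
\smi_{lb}\leq\smi(\bm x;C)\leq\smi_{ub}\leq\smi_{lb}+\varepsilon,
\end{equation}
using at most $\big(N\,2^{\varepsilon^{-1/A}}\big)^K$ operations.
\end{theorem}

For $\varepsilon=(\ln N)^{-A}$ this is at most $N^{2K}$ operations. If every component has its own label, then $\smi(\bm x;C)=\ent(\bm x)-\frac12\ln|2\pi e\Sigma|$, so the theorem also gives the differential entropy of the mixture. The Bayes error is treated in Appendix~\ref{app:pe}.

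Theorem~\ref{thm:main} rests on an integration rule that applies to any Gaussian vector.

\begin{theorem}[Integration rule]\label{thm:rule}
For every integer $A\geq1$ there are constants $K,n_0$ and a deterministic algorithm with the following property. Its input is an integer $n\geq\max(n_0,\ln N)$ and the covariance matrix of a centered Gaussian vector $X\in\R^N$ with $\E X_j^2\leq n$ for all $j$. In at most $e^{Kn}$ operations it lists the atoms and probabilities of a finitely supported vector $\hat X$ such that
\begin{equation}
|\E F_b(\hat X)-\E F_b(X)|\leq n^{-A}\quad\text{for all }b.
\end{equation}
\end{theorem}

For the third result, let component $i$ consist of independent Poisson counts with means $\nu_i(a)>0$, where $a$ ranges over finitely many pixels. Put
\begin{equation}
\nu^-(a)=\min_i\nu_i(a),\qquad \nu^+(a)=\max_i\nu_i(a).
\end{equation}
Let $\smi_P(t)$ be the mutual information between the counts and $C$ when all means are multiplied by the exposure $t$. Let $\smi_G(v)$ be the mutual information for the Gaussian mixture with the same weights and labels, mean vectors $\nu_i$, and common covariance $\mathrm{diag}(v)$.

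\begin{theorem}[Poisson mixtures]\label{thm:poisson}
For all weights and labels,
\begin{equation}
\smi_G(\nu^+)\leq\smi_P(1)\leq\smi_G(\nu^-).
\label{eq:poisson}
\end{equation}
If $\nu^+\leq B\nu^-$ at every pixel, then also
\begin{equation}
\smi_P(1/B)\leq\smi_G(\nu^+),\qquad\smi_G(\nu^-)\leq\smi_P(B).
\label{eq:poissontight}
\end{equation}
\end{theorem}

Both ends of \eqref{eq:poisson} can be evaluated by Theorem~\ref{thm:main}. The loss in \eqref{eq:poissontight} does not depend on the number of pixels, components or photons.

\subsection{Proof of the Gaussian bounds}\label{sec:main}
We derive Theorem~\ref{thm:main} from Theorem~\ref{thm:rule}. For a matrix $\beta$ with $0\leq\beta_{ij}\leq2$ and $\beta_{ii}\geq1$, define
\begin{equation}
S(\beta)=\sum_iw_i\E_{\prob_i}\left[\ln\sum_j\beta_{ij}\frac{w_j\prob_j}{w_i\prob_i}\right].
\label{eq:S}
\end{equation}
By \eqref{eq:exact}, $\smi(\bm x;C)=\ent(C)-S(\bm1)+S(\beta^C)$. Here $\bm1$ is the all-ones matrix and $\beta^C_{ij}$ is the indicator of $C_i=C_j$.

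Let $n\geq16\ln N$, and delete from the inner sum in \eqref{eq:S} every $j$ with $\lambda_{ij}>n$. The remaining sum is at least $1$, because it contains the term $j=i$. We have $\ln(1+y)\leq\sqrt y$, and the square root is subadditive. Hence the deletion changes $S(\beta)$ by at most
\begin{equation}
\sum_{i,j:\lambda_{ij}>n}\sqrt{2w_iw_j}\,e^{-\lambda_{ij}/8}\leq\sqrt2Ne^{-n/8}\leq\sqrt2e^{-n/16}.
\end{equation}
After enlarging $n_0$, this is at most $n^{-A}$ for $n\geq n_0$.

By \eqref{eq:llr}, the $i$th expectation now has the form $\E F_b(X)$ with $b_j=\beta_{ij}(w_j/w_i)e^{-\lambda_{ij}/2}$. The covariance of $X$ is given by \eqref{eq:cov}, and its variances are at most $n$. Theorem~\ref{thm:rule} evaluates this expectation to within $n^{-A}$. Thus $S(\beta)$ is obtained to within $2n^{-A}$ in $e^{O(n)}$ operations.

This gives an estimate $\hat\smi$ within $4n^{-A}$ of $\smi(\bm x;C)$. Choose
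\begin{equation}
n=\big\lceil\max\{n_0,\ 16\ln N,\ (8/\varepsilon)^{1/A}\}\big\rceil
\end{equation}
and return $\smi_{lb}=\hat\smi-\varepsilon/2$ and $\smi_{ub}=\hat\smi+\varepsilon/2$. \hfill$\square$

\subsection{Proof of the integration rule}\label{sec:rule}
We split $X$ into $O(n/\ln n)$ independent pieces and replace each piece by a vector with $n^{O(1)}$ atoms. Here and in Appendix~\ref{app:W}, constants in $O(\cdot)$ depend only on $A$, and $n$ is sufficiently large in terms of $A$.

\subsubsection{Parameters}
Fix the constants $\theta=200(A+4)$ and $q=10(A+2)$, and set
\begin{equation}
\begin{gathered}
\delta=n^{-A-2},\qquad T=\frac{\ln n}{100},\qquad r=\frac T\theta,\\
L=\lceil2n/r\rceil,\qquad k=\lceil e^{3T}\rceil=\lceil n^{0.03}\rceil.
\end{gathered}
\end{equation}

We use an odd clipping function $\chi$. Its derivative is $1$ on $[0,T-1]$ and $0$ on $[T,\infty)$. On $[T-1,T]$ the derivative decreases along a translate of a fixed polynomial, chosen so that $\chi$ is $q$ times continuously differentiable. Then $\chi(x)=x$ for $|x|\leq T-1$, $|\chi(x)|\leq T$, and $|x-\chi(x)|\leq|x|$. Define
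\begin{equation}
f(x)=1-e^{\chi(x)-T}.
\end{equation}
We have $0\leq f\leq1-e^{-2T}$, and the first $q$ derivatives of $f$ are $O(1)$.

The following lemma is proved in Appendix~\ref{app:W}.

\begin{lemma}\label{lem:W}
Let $d\leq n^{2A+6}$, and let $Z$ be standard Gaussian in $\R^d$. In $e^{O(n)}$ operations one can construct a random vector $W\in\R^d$ with $n^{O(1)}$ atoms such that
\begin{equation}
\left|\E\prod_{a=1}^mf(\ip{u_a}W)-\E\prod_{a=1}^mf(\ip{u_a}Z)\right|\leq\delta
\label{eq:fool}
\end{equation}
for all $m\leq k$ and all $u_1,\dots,u_m\in\R^d$ with $|u_a|^2\leq r$.
\end{lemma}

\subsubsection{Reducing the dimension}
The Hessian of $F_b$ is $\mathrm{diag}(p)-pp^T$ for a probability vector $p$, so the absolute values of its entries sum to at most $2$. Let $X,X'$ be independent centered Gaussian vectors with covariances $\Gamma,\Gamma'$, and let $X(t)=\sqrt tX+\sqrt{1-t}X'$. Gaussian integration by parts, as in \cite{chatterjee}, gives
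\begin{equation*}
\frac{\mathrm d}{\mathrm dt}\E F_b(X(t))=\frac12\sum_{i,j}(\Gamma_{ij}-\Gamma'_{ij})\,\E\,\partial_i\partial_jF_b(X(t)).
\end{equation*}
Therefore
\begin{equation}
|\E F_b(X)-\E F_b(X')|\leq\max_{i,j}|\Gamma_{ij}-\Gamma'_{ij}|.
\label{eq:stable}
\end{equation}

We use the deterministic Johnson--Lindenstrauss lemma \cite{eio,sivakumar}. Given $M\geq2$ vectors and $0<\delta<1/2$, it finds a linear map into dimension $O(\delta^{-2}\ln M)$ that preserves their squared lengths within a factor $1\pm\delta$. Its running time is polynomial in $M$, $1/\delta$ and the original dimension.

Factor $\Gamma_{ij}=\ip{v_i}{v_j}$ with $v_j\in\R^N$, and apply this lemma to all vectors $v_i\pm v_j$. The images $v_j'$ lie in $\R^d$ with $d\leq n^{2A+6}$. By polarization, inner products change by at most $\delta n$. In particular $|v_j'|^2\leq2n$.

Put $u_j=v'_j/\sqrt L$, so that $|u_j|^2\leq r$. Let $Z_1,\dots,Z_L$ be copies of $Z$ and $W_1,\dots,W_L$ be copies of $W$, all independent. Define
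\begin{equation}
X'_j=\sum_{l=1}^L\ip{u_j}{Z_l},\qquad \hat X_j=\sum_{l=1}^L\chi(\ip{u_j}{W_l}).
\label{eq:Xhat}
\end{equation}
By \eqref{eq:stable}, replacing $X$ by $X'$ costs at most $\delta n$. The vector $\hat X$ has $n^{O(L)}=e^{O(n)}$ atoms. Since $N\leq e^n$, they can be listed in $e^{O(n)}$ operations. It remains to compare $X'$ with $\hat X$.

\subsubsection{Clipping one piece}
Let $p$ be any probability vector, and let $g_j=\ip{u_j}Z$. We apply $\chi$ to vectors coordinate by coordinate. Because $\sum_jp_je^{\chi(g_j)}\geq e^{-T}$ and $\ln y\leq y-1$,
\begin{equation*}
F_p(g)-F_p(\chi(g))\leq e^T\sum_jp_je^{|g_j|}1_{\{|g_j|>T-1\}}.
\end{equation*}
The $j$th partial derivative of $F_p$ at $\chi(g)$ lies in $[0,e^{2T}p_j]$. Convexity of $F_p$ therefore gives
\begin{equation*}
F_p(g)-F_p(\chi(g))\geq-e^{2T}\sum_jp_j|g_j|1_{\{|g_j|>T-1\}}.
\end{equation*}
Next, $e^{|g_j|}1_{\{|g_j|>T-1\}}\leq e^{\theta|g_j|-(\theta-1)(T-1)}$, and $\E e^{\theta|g_j|}\leq2e^{\theta^2r/2}=2e^{\theta T/2}$. Combining these estimates,
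\begin{equation}
\E|F_p(g)-F_p(\chi(g))|\leq2e^{\theta}e^{-(\theta/2-3)T}\leq\delta.
\label{eq:clip}
\end{equation}

\subsubsection{From $N$ components to $k$}
For every $x\in\R^N$ we have $\sum_jp_je^{\chi(x_j)}=e^T\big(1-\sum_jp_jf(x_j)\big)$. Expanding the logarithm,
\begin{equation}
F_p(\chi(x))=T-\sum_{m=1}^\infty\frac1m\Big(\sum_jp_jf(x_j)\Big)^m.
\label{eq:series}
\end{equation}
The summands with $m>k$ are non-negative. Uniformly in $x$, their total is at most
\begin{equation}
\sum_{m>k}(1-e^{-2T})^m\leq e^{2T}\exp(-e^{T})\leq\delta.
\label{eq:tail}
\end{equation}
For $m\leq k$,
\begin{equation*}
\Big(\sum_jp_jf(x_j)\Big)^m=\sum_{j_1,\dots,j_m}p_{j_1}\cdots p_{j_m}\prod_{a=1}^mf(x_{j_a}).
\end{equation*}
This is a convex combination of the products in Lemma~\ref{lem:W}. Let $h_j=\ip{u_j}W$. From \eqref{eq:fool} and \eqref{eq:clip}--\eqref{eq:tail} we obtain
\begin{equation}
|\E F_p(g)-\E F_p(\chi(h))|\leq(3+\ln k)\,\delta
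\label{eq:piece}
\end{equation}
for every probability vector $p$.

\subsubsection{Replacing the pieces}
We pass from $X'$ to $\hat X$ by replacing the summands in \eqref{eq:Xhat} one at a time. At each step let $y$ be the sum of the other $L-1$ pieces. It is independent of the piece being replaced and of its replacement. For every $x$,
\begin{equation}
F_b(y+x)=F_b(y)+F_p(x),\qquad p_j=\frac{b_je^{y_j}}{\sum_ib_ie^{y_i}}.
\end{equation}
Conditioning on $y$ and applying \eqref{eq:piece} shows that each step changes the expectation by at most $(3+\ln k)\delta$. Since $L=O(n/\ln n)$, the total error is at most
\begin{equation}
\delta n+L(3+\ln k)\delta=O(n^{-A-1}).
\end{equation}
This is at most $n^{-A}$ for large $n$, which proves Theorem~\ref{thm:rule}. \hfill$\square$

\subsection{Proof of the Poisson bounds}
Fix a positive vector $v$. Draw the component $i$, and then draw two conditionally independent observations. The first, $\bm x_t$, consists of Poisson counts with means $t\nu_i$. The second is $\bm y_s=\sqrt s\,\nu_i+\mathrm{diag}(v)^{1/2}Z$ with $Z$ standard Gaussian. Let
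\begin{equation}
J(t,s)=\smi(\bm x_t,\bm y_s;C),
\end{equation}
so that $J(1,0)=\smi_P(1)$ and $J(0,1)=\smi_G(v)$.

Write $\bar\nu=\E[\nu_i\mid\bm x_t,\bm y_s]$ and $\bar\nu_C=\E[\nu_i\mid\bm x_t,\bm y_s,C]$, and let $\phi(z)=z\ln z$. We apply the derivative formulas for the Gaussian channel \cite{gsv05} and the Poisson channel \cite{gsv08} to each pixel, conditionally on all other observations. They give
\begin{equation*}
\begin{split}
\partial_s\smi(\bm x_t,\bm y_s;i)&=\sum_a\frac{\E(\nu_i(a)-\bar\nu(a))^2}{2v(a)},\\
\partial_t\smi(\bm x_t,\bm y_s;i)&=\sum_a\E\big[\phi(\nu_i(a))-\phi(\bar\nu(a))\big].
\end{split}
\end{equation*}
The same formulas hold conditionally on $C$, with $\bar\nu_C$ in place of $\bar\nu$. Since $C$ is a function of $i$, subtraction yields
\begin{equation}
\begin{split}
\partial_sJ&=\sum_a\frac{\E(\bar\nu_C(a)-\bar\nu(a))^2}{2v(a)},\\
\partial_tJ&=\sum_a\E\big[\phi(\bar\nu_C(a))-\phi(\bar\nu(a))\big].
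\end{split}
\end{equation}
The posterior means are bounded and the likelihoods are continuous in $(t,s)$. Hence $J$ is continuous on $[0,1]^2$ and continuously differentiable in its interior.

Expand $\phi(\bar\nu_C(a))$ about $\bar\nu(a)$. The linear term has mean zero, because $\E[\bar\nu_C\mid\bm x_t,\bm y_s]=\bar\nu$. The remainder is $(\bar\nu_C(a)-\bar\nu(a))^2/(2z)$ for some $z\in[\nu^-(a),\nu^+(a)]$. Thus $\partial_tJ\geq\partial_sJ$ when $v=\nu^+$, and $\partial_tJ\leq\partial_sJ$ when $v=\nu^-$. Integrating along $t+s=1$ proves \eqref{eq:poisson}.

Applying \eqref{eq:poisson} to the means $t\nu_i$ gives
\begin{equation*}
\smi_G(\nu^+/t)\leq\smi_P(t)\leq\smi_G(\nu^-/t).
\end{equation*}
By data processing, $\smi_G(v)$ does not increase when $v$ increases. Taking $t=1/B$ and $t=B$ proves \eqref{eq:poissontight}. \hfill$\square$

\section{A high-dimensional example}\label{sec:example}
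We compare Theorem~\ref{thm:main} with the bounds and estimators of \cite{ding} on a target detection problem. The two classes are equally likely and $\Sigma=I$. Class 1 is a single component at the origin. Class 2 has $M$ equally weighted components at $Re_1,\dots,Re_M$, where the $e_j$ are orthonormal and $R^2=\frac12\ln M$. Bounding the KL divergence by the $\chi^2$ divergence gives
\begin{equation*}
\begin{split}
\smi(\bm x;C)&\leq\tfrac12\mathrm{KL}\big(\prob(\bm x|2)\,\|\,\prob(\bm x|1)\big)\\
&\leq\frac{e^{R^2}-1}{2M}\leq\frac1{2\sqrt M}.
\end{split}
\end{equation*}
So the mutual information tends to zero.

Every pair of components from different classes has $e^{-\mathrm{KL}}=M^{-1/4}$. The variational upper bound of \cite{ding} is therefore
\begin{equation*}
\ln2-\sum_m\sum_{c=1}^2\phi_{m,c}\ln\left(1+\frac{\phi_{m,3-c}}{\phi_{m,c}}M^{-1/4}\right),
\end{equation*}
where the parameters $\phi_{m,c}\geq0$ sum to one. Since $\ln(1+y)\leq y$, this is at least $\ln2-M^{-1/4}$ for every choice of the parameters. The bound tends to the trivial value $\ent(C)$.

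With $\alpha=1/2$, the three estimators of \cite{ding} replace $\prob_j$ in the $i$th term of \eqref{eq:exact} by $e^{-\kappa\lambda_{ij}}$, where $\kappa$ is $1/2$, $1/8$ or $1/5$. For $i$ in class 2, the numerator is then at least $M^{-\kappa/2}/2$ and the denominator is at most $M^{-\kappa}$. The term of class 1 is non-negative. Each estimator is thus at most $\frac32\ln2-\frac\kappa4\ln M$, and its error is unbounded.

On the same input, Theorem~\ref{thm:main} returns in polynomial time an interval whose length tends to zero.

\section{Conclusion}
For Gaussian mixtures with a common covariance, the mutual information with a class label can be enclosed in an interval of vanishing length in deterministic polynomial time, using only the weights, labels and pair-wise divergences. Poisson mixtures inherit two-sided bounds. Our results do not cover unequal covariances, and they do not reach an error of $1/N$ in polynomial time. These two questions, and that of finding an algorithm with a practical exponent, are left open.

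\appendices
\section{The construction of $W$}\label{app:W}
We prove Lemma~\ref{lem:W}. Let $D=\lceil\sqrt n\rceil$. Let $\xi$ be uniform on the unit sphere of $\R^D$, and let $G$ be an independent $d\times D$ matrix of independent standard Gaussian entries. Then $G\xi$ has the law of $Z$. We replace first $G$ and then $\xi$ by a variable with $n^{O(1)}$ atoms. Each replacement costs at most $\delta/2$.

\subsection{Replacing $G$}
Fix $u_1,\dots,u_m$ as in the lemma. We may assume that they are not all zero. Let the columns of $U$ be an orthonormal basis of their span, which has dimension $m'\leq k\leq D$. Write $u_a=Uc_a$, so that $|c_a|^2\leq r$.

For any fixed matrix $G$, put
\begin{equation}
\Delta=\frac1DU^TGG^TU-I.
\end{equation}
The polar decomposition gives $U^TG=\sqrt D(I+\Delta)^{1/2}Q$, where $Q$ has orthonormal rows. By rotation invariance, $\sqrt DQ\xi$ has the law of $\eta=\sqrt D(\xi_1,\dots,\xi_{m'})$. Hence $\E_\xi\prod_af(\ip{u_a}{G\xi})=\Phi(\Delta)$, where
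\begin{equation}
\Phi(\Delta)=\E_\eta\prod_{a=1}^mf\big(\ip{c_a}{(I+\Delta)^{1/2}\eta}\big).
\end{equation}

We approximate $\Phi$ by a polynomial. Let $\|\cdot\|$ be the Frobenius norm. Suppose first that $\|\Delta\|\leq1/2$, and let $0\leq t\leq1$ and $1\leq\ell\leq q$. The $\ell$th derivative of $(I+t\Delta)^{1/2}$ in $t$ has operator norm $O(\|\Delta\|^\ell)$. By the chain rule, the $\ell$th derivative of each factor in $\Phi(t\Delta)$ is
\begin{equation*}
O\big((1+\sqrt r|\eta|)^\ell\|\Delta\|^\ell\big).
\end{equation*}
The $\ell$th derivative of the product is a sum of $m^\ell$ terms. Each term obeys the same bound, because at most $\ell$ factors are differentiated and the others lie in $[0,1]$. We have $r\leq k$ and $\E|\eta|^q=O(k^{q/2})$. It follows that
\begin{equation}
\left|\frac{\mathrm d^\ell}{\mathrm dt^\ell}\Phi(t\Delta)\right|=O\big((k^2\|\Delta\|)^\ell\big).
\label{eq:deriv}
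\end{equation}

Let $P$ be the Taylor polynomial of $\Phi$ at $0$ of degree $q-1$. We claim that for every symmetric $\Delta$ with $I+\Delta$ positive semidefinite,
\begin{equation}
|\Phi(\Delta)-P(\Delta)|=O\big((k^2\|\Delta\|)^q\big).
\label{eq:taylor}
\end{equation}
For $\|\Delta\|\leq1/2$ this is Taylor's theorem with \eqref{eq:deriv}. For larger $\Delta$, note that the degree-$\ell$ part of $P$ is $O((k^2\|\Delta\|)^\ell)$ for all $\Delta$, by \eqref{eq:deriv} and homogeneity. Since $0\leq\Phi\leq1$ and $k^2\|\Delta\|\geq1/2$, the claim follows in this case too.

For Gaussian $G$, the matrix $U^TG$ has independent standard Gaussian entries. Each entry of $\Delta$ is then an average of $D$ independent centered variables with $q$th moments $O(1)$. As $q$ is even, Minkowski's inequality gives $\E\|\Delta\|^q=O((k/\sqrt D)^q)$.

Both $P(\Delta)$ and $\|\Delta\|^q$ are polynomials of degree at most $2q$ in the entries of $G$. Let $G'$ be any random matrix with the same joint moments as $G$ up to degree $2q$, and let $\Delta'$ be the corresponding matrix. Applying \eqref{eq:taylor} to $\Delta$ and to $\Delta'$ gives
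\begin{equation}
\begin{split}
|\E\Phi(\Delta')-\E\Phi(\Delta)|&=O\big((k^3/\sqrt D)^q\big)\\
&=O(n^{-0.16q})\leq\delta/2.
\end{split}
\label{eq:G}
\end{equation}

We construct $G'$ by the method of Koller and Megiddo \cite{koller}. The Gauss--Hermite rule with $q+1$ nodes matches the first $2q$ moments of a standard Gaussian variable. Adjoin the $dD$ entries one at a time, each drawn independently from this rule. After each entry, apply Carath\'eodory's theorem through Gaussian elimination. This reduces the support to at most $(dD+1)^{2q}$ atoms and preserves all moments of degree at most $2q$. The construction takes $n^{O(1)}$ operations and does not depend on the $u_a$. All entries of $G'$ are $O(1)$.

\subsection{Replacing $\xi$}
For every atom of $G'$, the vectors $z_a=G'^Tu_a\in\R^D$ have length at most some $\rho=n^{O(1)}$. It therefore suffices to find $n^{O(1)}$ unit vectors whose uniform average reproduces, to within $\delta/2$, the mean of every test function
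\begin{equation}
\xi\mapsto\prod_{a=1}^mf(\ip{z_a}\xi),\qquad m\leq k,\quad|z_a|\leq\rho.
\label{eq:tests}
\end{equation}
These functions take values in $[0,1]$. They are Lipschitz in $\xi$ and in the $z_a$, with constant $n^{O(1)}$.

We first make the problem finite. Restricting the $z_a$ to a sufficiently fine grid of mesh $n^{-O(1)}$ gives a family $\mathcal T$ of $e^{O(kD\ln n)}$ tests. It approximates every function \eqref{eq:tests} within $\delta/12$, uniformly on the sphere.

Next write $\xi$ as a normalized standard Gaussian vector. Truncate and round the $D$ Gaussian coordinates to $n^{O(1)}$ non-zero values before normalizing. This gives a unit vector $\tilde\xi$ with $e^{O(D\ln n)}$ atoms of known probability, and $\E|\tilde\xi-\xi|$ can be made smaller than any fixed negative power of $n$. We may thus assume that the mean of each test changes by at most $\delta/12$.

We now select points by conditional expectations \cite{raghavan}. Let $\gamma=\delta/4$ and $M=\lceil\gamma^{-2}\ln(2|\mathcal T|)\rceil=n^{O(1)}$. For atoms $\xi^{1},\dots,\xi^{s}$ of $\tilde\xi$, define
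\begin{equation*}
\Psi_s=\sum_{\psi\in\mathcal T}\sum_{\pm}\exp\Big(\pm4\gamma\sum_{l=1}^s\big(\psi(\xi^{l})-\E\psi(\tilde\xi)\big)\Big).
\end{equation*}
By Hoeffding's lemma, a random next atom gives $\E\Psi_{s+1}\leq e^{2\gamma^2}\Psi_s$. Trying all atoms finds one that does at least as well. After $M$ steps,
\begin{equation*}
\Psi_M\leq2|\mathcal T|e^{2\gamma^2M}\leq e^{3\gamma^2M}.
\end{equation*}
So the average of every $\psi\in\mathcal T$ over the selected points is within $\gamma$ of $\E\psi(\tilde\xi)$.

Let $\xi'$ be uniform on the selected points, counted with multiplicity. The error for any test \eqref{eq:tests} is at most $3\cdot\delta/12+\gamma=\delta/2$. The number of operations is $e^{O(kD\ln n)}$, which is $e^{O(n)}$ because $kD=O(n^{0.53})$.

Finally take $W=G'\xi'$, with $G'$ and $\xi'$ independent. Applying the last estimate conditionally on $G'$, and then \eqref{eq:G}, proves \eqref{eq:fool}. \hfill$\square$

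\section{Bounds on $\pe$ for binary classification}\label{app:pe}
\begin{theorem}
There is an absolute constant $K$ with the following property. For each fixed $\varepsilon>0$, the Bayes error of a two-class Gaussian mixture with a common covariance can be computed deterministically to within $\varepsilon$ in $O_\varepsilon(N^K)$ operations.
\end{theorem}

\begin{proof}
Let $\zeta=\Pr(C=2\mid\bm x)$, so that $\pe=\E\min(\zeta,1-\zeta)$. For $0\leq\tau\leq1$, put $\beta^\tau_{ij}=1+\tau1_{\{C_j=2\}}$. By \eqref{eq:S},
\begin{equation}
\E\ln(1+\tau\zeta)=S(\beta^\tau)-S(\bm1).
\label{eq:tau}
\end{equation}
Consider the $m$th divided difference of $\tau\mapsto\ln(1+\tau z)$ at the nodes $0,h,\dots,mh$. As $h\to0$, it converges to $(-1)^{m-1}z^m/m$, uniformly for $z\in[0,1]$. By the Weierstrass theorem there are therefore finitely many rationals $a_0$, $a_l$ and $\tau_l\in[0,1]$, depending only on $\varepsilon$, such that
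\begin{equation*}
\Big|\min(z,1-z)-a_0-\sum_{l\geq1}a_l\ln(1+\tau_lz)\Big|\leq\frac\varepsilon2
\end{equation*}
on $[0,1]$. It remains to evaluate \eqref{eq:tau} at each $\tau_l$ to within $\varepsilon/(2+2\sum_l|a_l|)$. This accuracy depends only on $\varepsilon$. Section~\ref{sec:main}, with $A=1$, achieves it in $O_\varepsilon(N^K)$ operations.
\end{proof}

For equally likely classes, $1-2\pe$ is the total variation distance between the two class densities. That distance is therefore also computable to any fixed additive accuracy in deterministic polynomial time.

\end{document}
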